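\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Uncoded Transmission Is Optimal for the Difference of Weakly Correlated Gaussian Sources Over a MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least mean squared error with which the difference of two Gaussian sources can be conveyed over a two-user Gaussian multiple access channel (MAC). The sources have equal variances and correlation coefficient $\rho\in(0,1)$, the transmitters have equal powers, and there is one channel use per source pair. Soundararajan and Vishwanath located this distortion within one bit (a factor of two) when the signal to noise ratio (SNR) exceeds $1/2$. We determine it exactly for $\rho\le 1/8$: uncoded transmission is optimal at every SNR and every blocklength, even though the two signals partly cancel in the channel. For all $\rho\in(0,1)$ and all SNRs, the gap between the upper and lower bounds is reduced to less than $0.48$ bit. Finally, a scalar nonlinear scheme is shown to beat uncoded transmission when $\rho>\sqrt5-2$ and the SNR exceeds an explicit threshold.
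\end{abstract}

\section{Introduction}
We study a joint source channel coding problem in which two terminals each observe one component of a bivariate Gaussian source, and a receiver wants only the difference of the components. The components have variance $\sigma^2$ and correlation coefficient $\rho\in(0,1)$. The terminals have power $P$ each and share a Gaussian multiple access channel (MAC) with noise variance $N$, used once per source pair. Let $D^*$ be the least achievable mean squared error. Soundararajan and Vishwanath \cite{SV08} showed that
\begin{equation}\label{eqn:old}
\frac{2\sigma^2(1-\rho)}{1+\frac{2P}{N}}\;\le\; D^*\;\le\; D_{lattice}=\frac{2\sigma^2(1-\rho)}{\frac12+\frac{P}{N}},
\end{equation}
where the upper bound comes from a lattice scheme and requires $P/N>1/2$. The two sides differ by a factor of two, or one bit. They also computed the distortion of uncoded transmission,
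\begin{equation}\label{eqn:unc}
D_{uncoded}=\frac{2\sigma^2(1-\rho)}{1+\frac{2(1-\rho)P}{N}},
\end{equation}
which lies strictly above their lower bound whenever $\rho>0$.

The journal version \cite{SV12} treats general linear functions and again obtains a constant gap above a threshold on the signal to noise ratio (SNR). Its text was not available to us, so our quantitative comparisons are with \cite{SV08}. In \cite{RS09}, several schemes for the difference are compared numerically against the lower bound in (\ref{eqn:old}), and uncoded transmission is seen to do better than the lattice scheme at low correlation. To our knowledge, $D^*$ has not been determined for any $\rho\in(0,1)$ at any positive SNR.

Uncoded transmission is known to be optimal in several other Gaussian MAC problems \cite{Gastpar08,LT10,TCDS17}. There the uncoded signals reinforce each other, and a maximal correlation argument \cite{Wit75} shows that no code delivers more power to the receiver. That argument fails for the difference. The uncoded signals are negatively correlated and deliver only $2(1-\rho)P$, whereas nonlinear encoders can deliver $2P$ or more. The lattice scheme of \cite{SV08}, which builds on \cite{NG08} and is related to \cite{KZ09}, delivers $2P$ and beats (\ref{eqn:unc}) when $(2\rho-1)P/N>1/2$. Lattices play a similar role in the source coding version of the problem \cite{KP09,Wagner11}.

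In this work, we show that at weak correlation the additional power costs more than it brings. Our contributions are the following.
\begin{enumerate}
\item For $0<\rho\le1/8$, we prove that $D^*=D_{uncoded}$ at every SNR (Theorem \ref{thm:exact}). The converse holds at every blocklength, allows dithering, and shows that all optimal encoders are linear. Its main step is a test that converts nonlinearity of the encoders into wasted information at the channel output. The test is in the spirit of linearity testing \cite{BLR93} and of entropic sumset estimates \cite{Tao10}.
\item For every $\rho\in(0,1)$ and every SNR, we give upper and lower bounds whose ratio is at most $6\sqrt3-9<1.393$, which is less than $0.48$ bit (Theorem \ref{thm:gap}).
\item For $\rho>\sqrt5-2\approx0.236$ and $P/N>1/(\rho^2+4\rho-1)$, we give a scalar scheme that is strictly better than uncoded transmission (Theorem \ref{thm:fold}). The constant $1/8$ in the first result therefore cannot be doubled.
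\end{enumerate}

Section \ref{sec:model} fixes the model and notation, and Section \ref{sec:lower} proves the lower bounds. Sections \ref{sec:unc} and \ref{sec:lattice} compare these bounds with uncoded transmission and with lattice coding. Section \ref{sec:fold} describes the scalar scheme, and Section \ref{sec:conc} concludes.

\section{System Model and Notation}\label{sec:model}
Capitals denote random variables and vectors, and boldface capitals denote matrices. We do not mark the length $n$ of a vector, and $\norm{\cdot}$ is the Euclidean norm. Entropies and mutual informations are in nats.

The sources $S_1,S_2\in\mathbb{R}^n$ consist of $n$ independent pairs of zero mean jointly Gaussian variables with variances $\sigma^2$ and correlation coefficient $\rho\in(0,1)$. A code may use a random variable $\Omega$ that is independent of the sources and the noise and is known at all three terminals. This covers both the independent and the common dithers of \cite{SV08}. Transmitter $k$ sends a function $X_k\in\mathbb{R}^n$ of $(S_k,\Omega)$ with $\E\norm{X_k}^2\le nP$. The channel output is
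\begin{equation*}
Y=X_1+X_2+Z,
\end{equation*}
where $Z\sim\mathcal{N}(0,N\mathbf{I})$ is independent of the sources. From $(Y,\Omega)$ the receiver forms an estimate $\hat T$ of $T=S_1-S_2$, with distortion
\begin{equation*}
D=\frac1n\E\norm{T-\hat T}^2 .
\end{equation*}
The infimum of $D$ over all $n$ and all codes is $D^*$.

By scaling, $D^*/\sigma^2$ depends only on $\rho$ and $P/N$. All proofs therefore take $\sigma^2=N=1$, so that $P$ is the SNR. We write
\begin{equation*}
W=S_1+S_2,\qquad v=2(1-\rho),\qquad w=2(1+\rho).
\end{equation*}
The vectors $T$ and $W$ are independent, with variances $v$ and $w$ per component, and
\begin{equation}\label{eqn:vw}
(1-\rho^2)\Big(\frac1v+\frac1w\Big)=1 .
\end{equation}

\section{Lower Bounds on the Distortion of the Difference}\label{sec:lower}
We prove two lower bounds. The first holds for every correlation, and the second is tight for weak correlation.

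\begin{proposition}\label{prop:all}
For $0<\rho<1$, every code satisfies
\begin{equation*}
D\ge D_{bound}=\frac{2\sigma^2(1-\rho)}{1+\frac{2P}{(1+\rho)N}} .
\end{equation*}
\end{proposition}

\begin{proposition}\label{prop:weak}
For $0<\rho\le1/8$, every code satisfies $D\ge D_{uncoded}$. If equality holds, then $X_k$ is almost surely a linear function of $S_k$ given $\Omega$, for $k=1,2$.
\end{proposition}

Proposition \ref{prop:all} is a refinement of the cut-set argument that reveals one source to the receiver. It is stronger than both the resulting bound $\sigma^2(1-\rho^2)/(1+P/N)$ and the lower bound in (\ref{eqn:old}).

\subsection{Preliminaries}
Both bounds are convex and strictly decreasing in $P$. We may therefore condition on $\Omega$, subtract the means of the inputs (the receiver can add them back), and apply Jensen's inequality at the end. Equality overall forces these means to vanish and forces equality for almost every value of $\Omega$. For the rest of this section we thus take
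\begin{equation*}
X_1=f(S_1),\qquad X_2=g(S_2),\qquad \E X_1=\E X_2=0,
\end{equation*}
and we let $P$ denote the actual average power $(\E\norm{X_1}^2+\E\norm{X_2}^2)/(2n)$.

Expand $f=\sum_{j\ge1}f_j$ and $g=\sum_{j\ge1}g_j$, where $f_j$ and $g_j$ are the Hermite components of degree $j$. Put
\begin{equation*}
p_j=\E\norm{f_j(S_1)}^2+\E\norm{g_j(S_2)}^2,\qquad \Phi(r)=\sum_{j\ge1}p_jr^j ,
\end{equation*}
so that $\Phi(1)=2nP$. The encoders are linear exactly when $p_j=0$ for all $j\ge2$. If $G,G'$ are jointly Gaussian standard vectors with cross covariance $r\mathbf{I}$, then \cite[Ch.~11]{OD14}
\begin{equation}\label{eqn:hermite}
\E\langle f(G),f(G')\rangle+\E\langle g(G),g(G')\rangle=\Phi(r).
\end{equation}

We also use the geometric Brascamp--Lieb inequality \cite{Barthe98,BCCT08}, in the entropy form given by the duality in \cite[Theorem~2.1]{CCE09}.

\begin{lemma}[\cite{Barthe98,BCCT08,CCE09}]\label{lem:BL}
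Let $\mathbf{\Pi}_i$ be orthogonal projections of a Euclidean space, and let $\lambda_i\ge0$ satisfy $\sum_i\lambda_i\mathbf{\Pi}_i=\mathbf{I}$. If $\xi$ has finite second moment and finite differential entropy, then
\begin{equation*}
h(\xi)\le\sum_i\lambda_i\,h(\mathbf{\Pi}_i\xi),
\end{equation*}
where $h(\mathbf{\Pi}_i\xi)$ is computed in the range of $\mathbf{\Pi}_i$.
\end{lemma}

Applying the lemma to conditional laws gives the same inequality for entropies conditioned on any $U$ with $I(\xi;U)<\infty$. For a standard Gaussian $\xi$ the lemma holds with equality. In that case, subtracting the two statements gives
\begin{equation}\label{eqn:BLinfo}
\sum_i\lambda_i\,I(\mathbf{\Pi}_i\xi;U)\le I(\xi;U).
\end{equation}

\subsection{A Bound for Every Correlation}
The next lemma retains a term that will be needed for Proposition \ref{prop:weak}. Note that $D>0$, because $\frac n2\ln(v/D)\le I(T;Y)<\infty$.

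\begin{lemma}\label{lem:cut}
If $D\le d\le v$, then
\begin{equation*}
n\ln\Big[(1-\rho^2)\Big(\frac1d+\frac1w\Big)\Big]+\frac{2d}{d+w}\,I(W;Y|T)\le n\ln\Big(1+\frac{\Phi(1)-\Phi(\rho^2)}{2n}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
We bound $H=h(S_1|S_2,Y)+h(S_2|S_1,Y)$ from both sides. Two conditionally independent copies of one source given the other have correlation $\rho^2$. By (\ref{eqn:hermite}),
\begin{equation*}
\E\norm{X_1-\E[X_1|S_2]}^2+\E\norm{X_2-\E[X_2|S_1]}^2=\Phi(1)-\Phi(\rho^2).
\end{equation*}
The Gaussian maximum entropy bound and the concavity of the logarithm then give
\begin{align}
H&=n\ln\big(2\pi e(1-\rho^2)\big)-I(S_1;Y|S_2)-I(S_2;Y|S_1)\nonumber\\
&\ge n\ln\big(2\pi e(1-\rho^2)\big)-n\ln\Big(1+\frac{\Phi(1)-\Phi(\rho^2)}{2n}\Big).\label{eqn:Hlow}
\end{align}

For the other direction, let $\xi=(\xi_1,\xi_2)=(T/\sqrt d,\,W/\sqrt w)$ and $r=(w-d)/(w+d)\in[0,1)$. Define
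\begin{equation*}
\xi_\pm=\frac{\sqrt w\,\xi_2\pm\sqrt d\,\xi_1}{\sqrt{d+w}},\qquad\text{so that}\qquad \xi_+=\frac{2S_1}{\sqrt{d+w}},\quad \xi_-=\frac{2S_2}{\sqrt{d+w}} .
\end{equation*}
The orthogonal projections corresponding to $\xi_+$, $\xi_-$ and $\xi_1$ satisfy $\mathbf{\Pi}_++\mathbf{\Pi}_-+2r\mathbf{\Pi}_1=(1+r)\mathbf{I}$. Lemma \ref{lem:BL} gives
\begin{equation*}
(1+r)h(\xi|Y)\le h(\xi_+|Y)+h(\xi_-|Y)+2r\,h(\xi_1|Y).
\end{equation*}
Accounting for the Jacobians of these linear maps, we obtain
\begin{align*}
H+n\ln\Big(\frac1d+\frac1w\Big)&=2h(\xi|Y)-h(\xi_+|Y)-h(\xi_-|Y)\\
&\le(1+r)h(\xi_1|Y)+(1-r)h(\xi_2|\xi_1,Y)\\
&\le n\ln(2\pi e)-(1-r)I(W;Y|T).
\end{align*}
The last step uses $h(\xi_1|Y)\le\frac n2\ln(2\pi e)$, which holds because $D\le d$, and the identity $h(\xi_2|\xi_1,Y)=\frac n2\ln(2\pi e)-I(W;Y|T)$. Since $1-r=2d/(d+w)$, combining this with (\ref{eqn:Hlow}) proves the lemma.
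\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
We may assume $D\le v$. Take $d=D$ in Lemma \ref{lem:cut} and drop the nonnegative terms $I(W;Y|T)$ and $\Phi(\rho^2)$. This gives $(1-\rho^2)(1/D+1/w)\le1+P$. By (\ref{eqn:vw}), $1/D\le1/v+P/(1-\rho^2)$, which is the claim.
\end{proof}

\subsection{A Tight Bound for Weak Correlation}
Throughout this subsection, $0<\rho\le1/8$ and the code is assumed to be at least as good as uncoded transmission:
\begin{equation}\label{eqn:good}
D\le\frac vx,\qquad\text{where } x=1+vP .
\end{equation}
We will show that the encoders are linear and that (\ref{eqn:good}) is an equality.

As in \cite{SV08,Wagner11}, we introduce a variable that makes the sources conditionally independent. Write
\begin{equation*}
S_1=M+V_1,\qquad S_2=M+V_2,
\end{equation*}
where $M,V_1,V_2$ are independent zero mean Gaussian vectors with covariances $\rho\mathbf{I}$, $(1-\rho)\mathbf{I}$ and $(1-\rho)\mathbf{I}$. Then $T=V_1-V_2$ is independent of $M$. Let
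\begin{equation*}
m(M)=\E[X_1+X_2|M],\qquad \tilde X=X_1+X_2-m(M).
\end{equation*}
The inputs are independent given $M$, and two conditionally independent copies of a source given $M$ have correlation $\rho$. By (\ref{eqn:hermite}),
\begin{equation}\label{eqn:Gamma}
\E\norm{\tilde X}^2=\Phi(1)-\Phi(\rho)=nvP+\Gamma,\qquad\text{where }\Gamma=\sum_{j\ge2}(\rho-\rho^j)p_j .
\end{equation}
Thus $\Gamma$ is the received energy gained through nonlinearity. Against it we set
\begin{equation*}
\delta=h(Y|T,M)-h(Z)=I(V_1,V_2;Y|T,M),
\end{equation*}
which is information carried by the output that does not concern the difference.

The next lemma shows that $\delta$ must be paid for out of $\Gamma$. It also shows that side information which says little about $T$ cannot predict much of $\tilde X$.

\begin{lemma}\label{lem:budget}
Let $y=\max\{x,6\}$. Then
\begin{equation}\label{eqn:delta}
2y\delta\le\Gamma .
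\end{equation}
Moreover, if $U$ is any random variable such that $Z$ is independent of $(M,V_1,V_2,U)$, then
\begin{equation}\label{eqn:predict}
\E\norm{\E[\tilde X|M,U]}^2\le\Gamma+2y\,I(T;U|M).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eqn:good}) and the Gaussian rate distortion bound,
\begin{equation}\label{eqn:rd}
I(T;Y|M)\ge I(T;Y)\ge\frac n2\ln\frac vD\ge\frac n2\ln x .
\end{equation}
Put $Q=\E\norm{\E[\tilde X|M,U]}^2$. The maximum entropy bound and (\ref{eqn:Gamma}) give
\begin{equation}\label{eqn:maxent}
h(Y|M,U)-h(Z)\le\frac n2\ln\Big(x+\frac{\Gamma-Q}{n}\Big)\le\frac n2\ln x+\frac{\Gamma-Q}{2x}.
\end{equation}
Since $h(Y|T,M,U)\ge h(Z)$, the left side is at least
\begin{equation*}
I(T;Y|M,U)\ge I(T;Y|M)-I(T;U|M).
\end{equation*}
Together with (\ref{eqn:rd}) and $x\le y$, this proves (\ref{eqn:predict}). For constant $U$ we have $Q=0$, and the left side of (\ref{eqn:maxent}) equals $I(T;Y|M)+\delta$. Hence $2x\delta\le\Gamma$.

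It remains to show that $12\delta\le\Gamma$. Apply Lemma \ref{lem:cut} with $d=v/x$, so that $1/d=1/v+P$. Let $q=1+(1-\rho^2)P$. By (\ref{eqn:vw}),
\begin{equation*}
(1-\rho^2)\Big(\frac1d+\frac1w\Big)=q,\qquad \frac{2d}{d+w}=\frac{1-\rho}{q}.
\end{equation*}
Also $\Phi(1)-\Phi(\rho^2)=2n(q-1)+\Gamma'$, where
\begin{equation*}
\Gamma'=\sum_{j\ge2}(\rho^2-\rho^{2j})p_j\le\rho(1+\rho)\Gamma .
\end{equation*}
The right side in Lemma \ref{lem:cut} is therefore at most $n\ln q+\Gamma'/(2q)$, and so $(1-\rho)I(W;Y|T)\le\Gamma'/2$. As $\rho\le1/8$, we conclude that
\begin{equation*}
\delta\le h(Y|T)-h(Z)=I(W;Y|T)\le\frac{\rho(1+\rho)}{2(1-\rho)}\,\Gamma\le\frac{9}{112}\,\Gamma\le\frac{\Gamma}{12}.\qedhere
\end{equation*}
\end{proof}

We now construct a variable $U$ that says little about $T$ and yet predicts a fixed part of any nonlinearity. The idea is to evaluate each encoder at the vertices of a random triangle centered at $M$ and to average the values. Linear terms cancel in this average.

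Let $a_0,a_1,a_2\in\mathbb{R}^2$ be unit vectors with $a_{i+1}=\mathbf{R}a_i$, where $\mathbf{R}$ is the rotation by $120^\circ$ and indices are taken modulo $3$. Let $\mathbf{G}=(\mathbf{G}_A,\mathbf{G}_B)$ be a pair of $n\times2$ matrices with independent standard Gaussian entries, independent of $M$. Define
\begin{gather*}
A_i=\sqrt{1-\rho}\;\mathbf{G}_Aa_i,\qquad B_j=\sqrt{1-\rho}\;\mathbf{G}_Ba_j,\\
T_{ij}=A_i-B_j,\qquad \tilde X_{ij}=f(M+A_i)+g(M+B_j)-m(M).
\end{gather*}
Each triple $(M,A_i,B_j)$ has the law of $(M,V_1,V_2)$. The average
\begin{equation*}
\bar X=\frac13\sum_if(M+A_i)+\frac13\sum_jg(M+B_j)-m(M)
\end{equation*}
can be computed along each of three matchings of the two triangles:
\begin{equation}\label{eqn:match}
\bar X=\frac13\sum_i\tilde X_{i,i+k},\qquad k=0,1,2 .
\end{equation}
For $i\ne i'$, the standard Gaussian vectors $M+A_i$ and $M+A_{i'}$ have correlation
\begin{equation*}
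c=\rho-\frac{1-\rho}{2}=\frac{3\rho-1}{2},
\end{equation*}
and the same holds for the second triangle. The two sums in $\bar X$ are independent given $M$, so (\ref{eqn:hermite}) yields
\begin{equation}\label{eqn:barX}
\E\norm{\bar X}^2=\frac{\Phi(1)+2\Phi(c)}{3}-\Phi(\rho)=\frac13\sum_{j\ge1}(1+2c^j-3\rho^j)p_j .
\end{equation}

For $t\ge0$, let
\begin{equation*}
U_t=\sqrt t\,\bar X+Z',\qquad K(t)=I(\mathbf{G};U_t|M)<\infty,
\end{equation*}
where $Z'$ is standard Gaussian and independent of everything else. The triples $(A_i)$ and $(B_j)$ are exchangeable and independent, and $\bar X$ is invariant under permuting either of them. Hence the law of $(M,A_i,B_j,U_t)$ does not depend on $(i,j)$.

\begin{lemma}\label{lem:triangle}
We have $K(3)\le6\delta$, and $I(T_{00};U_t|M)\le K(t)/4$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We apply (\ref{eqn:BLinfo}) twice, with $\xi=\mathbf{G}$ and $U=(M,U_t)$. Since $\mathbf{G}$ is independent of $M$, the resulting mutual informations are those conditioned on $M$. All the projections act in the same way on each of the $n$ rows of $\mathbf{G}$, so we describe them on $\mathbb{R}^2\times\mathbb{R}^2$.

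Knowing $T_{ij}$ is equivalent to knowing the projection onto the unit vector $(a_i,-a_j)/\sqrt2$. Because $\sum_ia_i=0$ and $\sum_ia_ia_i^{\mathsf T}=\frac32\mathbf{I}$, these nine projections sum to $\frac94\mathbf{I}$. Thus
\begin{equation*}
\frac49\sum_{i,j}I(T_{ij};U_t|M)\le K(t).
\end{equation*}
The nine terms are equal, which proves the second claim.

For the first claim, let $\mathcal{T}_k=(T_{i,i+k})_{i=0,1,2}$. Knowing $\mathcal{T}_k$ is equivalent to knowing the projection onto the plane $\{(a,-\mathbf{R}^ka):a\in\mathbb{R}^2\}$. This projection has the matrix
\begin{equation*}
\frac12\left[\begin{array}{cc}\mathbf{I}&-\mathbf{R}^{-k}\\-\mathbf{R}^{k}&\mathbf{I}\end{array}\right].
\end{equation*}
Because $\mathbf{I}+\mathbf{R}+\mathbf{R}^2=0$, the three matrices sum to $\frac32\mathbf{I}$. Hence
\begin{equation}\label{eqn:three}
\frac23\sum_kI(\mathcal{T}_k;U_3|M)\le K(3).
\end{equation}

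Now fix $k$, and let $Y_i'=\tilde X_{i,i+k}+Z_i$ with fresh independent standard Gaussian vectors $Z_0,Z_1,Z_2$. By (\ref{eqn:match}), $(Y_0'+Y_1'+Y_2')/\sqrt3$ has the same joint law with $(M,\mathbf{G})$ as $U_3$. Therefore
\begin{align*}
K(3)-I(\mathcal{T}_k;U_3|M)&=I(\mathbf{G};U_3|M,\mathcal{T}_k)\\
&\le I(\mathbf{G};Y_0',Y_1',Y_2'|M,\mathcal{T}_k)\\
&\le\sum_i\big[h(Y_i'|M,T_{i,i+k})-h(Z_i)\big]=3\delta .
\end{align*}
Substituting this in (\ref{eqn:three}) gives $2(K(3)-3\delta)\le K(3)$, that is, $K(3)\le6\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Assume (\ref{eqn:good}). The I-MMSE identity \cite{GSV05}, applied conditionally on $M$, states that
\begin{equation*}
K(t)=\frac12\int_0^t\E\norm{\bar X-\E[\bar X|M,U_s]}^2\,ds .
\end{equation*}
By symmetry, $\E[\bar X|M,U_t]=\E[\tilde X_{00}|M,U_t]$. We apply (\ref{eqn:predict}) with $(V_1,V_2)=(A_0,B_0)$ and $U=U_t$, and then Lemma \ref{lem:triangle}. For almost every $t$, this gives
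\begin{equation*}
\E\norm{\bar X}^2=2K'(t)+\E\norm{\E[\tilde X_{00}|M,U_t]}^2\le2K'(t)+\Gamma+\frac y2K(t).
\end{equation*}
Multiply by $e^{yt/4}$ and integrate over $[0,3]$. Using $K(0)=0$, $K(3)\le6\delta$, (\ref{eqn:delta}) and $y\ge6$, we get
\begin{equation*}
\E\norm{\bar X}^2-\Gamma\le\frac{yK(3)}{2(1-e^{-3y/4})}\le\frac{3y\delta}{1-e^{-9/2}}\le\frac{3\Gamma}{2(1-e^{-9/2})}\le1.52\,\Gamma .
\end{equation*}
Thus $3\,\E\norm{\bar X}^2\le7.56\,\Gamma$. By (\ref{eqn:Gamma}) and (\ref{eqn:barX}), this inequality reads
\begin{equation}\label{eqn:final}
\sum_{j\ge1}b_jp_j\le0,\qquad\text{where } b_j=1-7.56\rho+2c^j+4.56\rho^j .
\end{equation}

We have $b_1=0$, and we claim that $b_j>0$ for all $j\ge2$. For even $j$, $b_j\ge1-7.56/8=0.055$. For odd $j$, recall that $c=-(1-3\rho)/2$, so that
\begin{align*}
b_3&=1-7.56\rho-\tfrac14(1-3\rho)^3+4.56\rho^3,\\
b_j&\ge1-7.56\rho-\tfrac1{16}(1-3\rho)^5\qquad(j\ge5).
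\end{align*}
On $[0,1/8]$ the derivatives of both right sides are at most $9/4+13.68/64-7.56<0$. Their values at $\rho=1/8$ are
\begin{equation*}
0.055-\frac{125}{2048}+\frac{4.56}{512}>0.002\qquad\text{and}\qquad0.055-\frac{3125}{524288}>0.04 .
\end{equation*}
This proves the claim.

Hence (\ref{eqn:final}) forces $p_j=0$ for all $j\ge2$, so the encoders are linear and $\Gamma=0$. Now (\ref{eqn:maxent}) with constant $U$ gives $I(T;Y|M)\le\frac n2\ln x$. All the inequalities in (\ref{eqn:rd}) are then equalities, and $D=v/x$. We have shown that no code has $D<v/x$, and that $D=v/x$ requires linear encoders.
\end{proof}

The remaining sections compare achievable schemes with these two bounds.

\section{Uncoded Transmission}\label{sec:unc}
The uncoded scheme sends $X_1=\sqrt P\,S_1$ and $X_2=-\sqrt P\,S_2$, so the receiver observes $Y=\sqrt P\,T+Z$. Linear estimation gives the distortion $v/(1+vP)$, which is (\ref{eqn:unc}). This matches Proposition \ref{prop:weak} and yields our main result.

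\begin{theorem}\label{thm:exact}
If $0<\rho\le1/8$, then for all $P,N>0$,
\begin{equation*}
D^*=\frac{2\sigma^2(1-\rho)}{1+\frac{2(1-\rho)P}{N}} .
\end{equation*}
This distortion is attained with $n=1$. Every code that attains it has linear encoders for almost every value of $\Omega$.
\end{theorem}

The converse used only the sum of the two powers, so the theorem also holds under a total power constraint $2P$.

\section{Lattice Coding With Time Sharing}\label{sec:lattice}
For stronger correlation, we combine uncoded transmission with the lattice scheme of \cite{SV08}. We use the latter only through the upper bound in (\ref{eqn:old}), namely $D^*\le v/(P+1/2)$ for $P>1/2$. Concatenating codes shows that $D^*$ is convex in $P$. Time sharing is a familiar way of improving lattice schemes at low SNR; see, for example, \cite{PZEK11}.

\begin{theorem}\label{thm:gap}
For all $\rho\in(0,1)$ and $P,N>0$,
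\begin{equation*}
D_{bound}\le D^*\le(6\sqrt3-9)\,D_{bound},
\end{equation*}
with $D_{bound}$ as in Proposition \ref{prop:all}. In particular, $\log_2(D^*/D_{bound})<0.48$.
\end{theorem}

\begin{proof}
Let $\kappa=2/(1+\rho)$, so that $D_{bound}=v/(1+\kappa P)$ and $v<\kappa<2$. The ratio $D_{uncoded}/D_{bound}=(1+\kappa P)/(1+vP)$ increases in $P$, with limit $1/(1-\rho^2)$. The ratio $D_{lattice}/D_{bound}=(1+\kappa P)/(P+1/2)$ decreases in $P$. For $\rho\le1/2$ the first ratio is at most $4/3<6\sqrt3-9$, and we are done.

For $\rho>1/2$, put $u=\sqrt v<1$, so that $\rho=1-u^2/2$ and $\kappa=4/(4-u^2)$. Suppose first that $u\ge2-\sqrt2$. Then $\mu=2u(1-u)/\rho$ satisfies $0<\mu\le u$. Define
\begin{equation*}
P_1=\frac{u/\mu-1}{u^2}\ge0,\qquad P_2=\frac1\mu-\frac12>\frac12,\qquad \ell(P)=2\mu-\frac{\mu^2}{2}-\mu^2P .
\end{equation*}
Uncoded transmission at power $P_1$ achieves $D/v=\mu/u=\ell(P_1)$. The lattice scheme at power $P_2$ achieves $D/v=\mu=\ell(P_2)$. Since $\ell$ is decreasing, $P_1<P_2$, and time sharing achieves $D/v=\ell(P)$ on $[P_1,P_2]$. By the inequality of arithmetic and geometric means,
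\begin{equation*}
\ell(P)(1+\kappa P)\le\frac{\kappa}{4\mu^2}\Big(2\mu-\frac{\mu^2}{2}+\frac{\mu^2}{\kappa}\Big)^2=\kappa\Big(1+\frac{\mu\rho}{4}\Big)^2=\frac{(2-u)(1+u)^2}{2+u}.
\end{equation*}
The logarithmic derivative of the last expression has the sign of $2-2u-u^2$. Its maximum on $(0,1)$ is therefore at $u=\sqrt3-1$, where it equals $6\sqrt3-9$. For $P<P_1$ we use uncoded transmission, and for $P>P_2$ we use the lattice scheme. The monotonicity of the two ratios gives the same bound in these ranges.

At $u=2-\sqrt2$ we have $P_1=0$, so the strategy above uses only silence and the lattice scheme. Its normalized distortion $D/v$ can thus be achieved at every $\rho$. For $u<2-\sqrt2$ we use this same strategy. As $\kappa$ is now smaller, the ratio to $D_{bound}$ is no larger.
\end{proof}

\section{Folding Based Coding Scheme}\label{sec:fold}
We finally show that uncoded transmission stops being optimal well before the lattice scheme overtakes it. Each transmitter shifts its rare large samples, which saves power, and the receiver detects and undoes the shift. The scheme is a scalar relative of the hybrid scheme of \cite{LT10} and of the sawtooth maps studied in \cite{Floor11,MAR15}.

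\begin{theorem}\label{thm:fold}
If $\sqrt5-2<\rho<1$ and $P/N>1/(\rho^2+4\rho-1)$, then some code with $n=1$ has $D<D_{uncoded}$.
\end{theorem}

\begin{proof}
Let $\beta=\sqrt{v+1/P}$. The hypothesis says that $\beta<1+\rho$. We can therefore fix $\tau$ and $\theta$ with
\begin{equation*}
\beta<\tau,\qquad \tau+1-\rho<\theta<2 .
\end{equation*}
For a large threshold $L$, let $q_L=\Pr(S_1>L)$ and $\psi(s)=s-\theta L\,1\{s>L\}$. Then
\begin{equation*}
\E\psi(S_1)^2\le1-\theta(2-\theta)L^2q_L .
\end{equation*}
The inputs
\begin{equation*}
X_1=\gamma\psi(S_1),\qquad X_2=\gamma\psi(-S_2),\qquad\text{with }\gamma^2=\frac{P}{1-\theta(2-\theta)L^2q_L}>P,
\end{equation*}
thus meet the power constraints. The output satisfies $Y/\gamma=Y_0-\theta LJ$, where
\begin{equation*}
Y_0=T+Z/\gamma,\qquad J=1\{S_1>L\}+1\{-S_2>L\}.
\end{equation*}
The receiver computes
\begin{equation*}
\hat J=1\{Y/\gamma<-\tau L\},\qquad \hat T=\alpha\,(Y/\gamma+\theta L\hat J),\qquad\text{with }\alpha=\frac{v}{v+\gamma^{-2}} .
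\end{equation*}

The variance of $Y_0$ is at most $\beta^2$, and its covariance with each of $S_1$ and $-S_2$ is $1-\rho$. If $\hat J\ne J$, then one of the following occurs.
\begin{itemize}
\item $J=0$ and $Y_0<-\tau L$. This has probability at most $e^{-\tau^2L^2/(2\beta^2)}$.
\item $J=1$ and $Y_0\ge(\theta-\tau)L$. For any $\epsilon>0$, one of $S_1+\epsilon Y_0$ and $-S_2+\epsilon Y_0$ then exceeds $(1+\epsilon(\theta-\tau))L$. This has probability at most
\begin{equation*}
2\exp\Big(-\frac{L^2}{2}\cdot\frac{(1+\epsilon(\theta-\tau))^2}{1+2\epsilon(1-\rho)+\epsilon^2\beta^2}\Big).
\end{equation*}
Since $\theta-\tau>1-\rho$, the second fraction exceeds $1$ for a small fixed $\epsilon$.
\item $J=2$, and hence $T>2L$. This has probability at most $e^{-2L^2/v}\le e^{-L^2}$.
\end{itemize}
Consequently $\Pr(\hat J\ne J)\le4e^{-(1+\eta)L^2/2}$ for some $\eta>0$ that does not depend on $L$.

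The error $F=T-\alpha Y_0$ is Gaussian with variance $v/(1+v\gamma^2)\le2$. Also $T-\hat T=F+\alpha\theta L(J-\hat J)$, where the last term is at most $4L$ in absolute value. Hence
\begin{equation*}
D\le\frac{v}{1+v\gamma^2}+8L\,\E\big[|F|\,1\{\hat J\ne J\}\big]+16L^2\Pr(\hat J\ne J).
\end{equation*}
By H\"older's inequality, the expectation is $O(\Pr(\hat J\ne J)^{\nu})$ for each fixed $\nu<1$. Choose $\nu$ with $\nu(1+\eta)>1$. Since $q_L=e^{-(1+o(1))L^2/2}$, the last two terms are $o(q_L)$ as $L\to\infty$. Expanding the first term gives
\begin{equation*}
D\le\frac{v}{1+vP}-\Big(\frac{v^2P\,\theta(2-\theta)}{(1+vP)^2}+o(1)\Big)L^2q_L ,
\end{equation*}
which is less than $D_{uncoded}$ for large $L$.
\end{proof}

For $\rho\le1/2$ we have $D_{uncoded}<D_{lattice}$. So for $\sqrt5-2<\rho\le1/2$ and SNR above the stated threshold, neither uncoded transmission nor the scaled lattice scheme of \cite{SV08} is optimal.

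\section{Conclusion}\label{sec:conc}
We have found the least distortion for the difference of two equal variance Gaussian sources over a symmetric Gaussian MAC with matched bandwidth, at every SNR, when $0<\rho\le1/8$. Uncoded transmission attains it. For the remaining positive correlations, the distortion is now known within $0.48$ bit at every SNR, and its exact value remains open. The largest correlation up to which uncoded transmission is optimal at all SNRs lies between $1/8$ and $\sqrt5-2$. Determining this threshold is a natural next step.

\begin{thebibliography}{99}

\bibitem{SV08}
R.~Soundararajan and S.~Vishwanath, ``Communicating the difference of correlated Gaussian sources over a MAC,'' arXiv:0812.1091, Dec. 2008.

\bibitem{SV12}
R.~Soundararajan and S.~Vishwanath, ``Communicating linear functions of correlated Gaussian sources over a MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.

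\bibitem{RS09}
R.~Rajesh and V.~Sharma, ``Distributed joint source-channel coding for functions over a multiple access channel,'' arXiv:0908.1222, 2009.

\bibitem{Gastpar08}
M.~Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~11, 2008.

\bibitem{LT10}
A.~Lapidoth and S.~Tinguely, ``Sending a bivariate Gaussian over a Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, pp. 2714--2752, 2010.

\bibitem{TCDS17}
C.~Tian, J.~Chen, S.~N. Diggavi, and S.~Shamai, ``Matched multiuser Gaussian source channel communications via uncoded schemes,'' arXiv:1502.05428, 2015.

\bibitem{Wit75}
H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, 1975.

\bibitem{NG08}
B.~Nazer and M.~Gastpar, ``Structured random codes and sensor network coding theorems,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2008.

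\bibitem{KZ09}
Y.~Kochman and R.~Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.

\bibitem{KP09}
D.~Krithivasan and S.~S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.

\bibitem{Wagner11}
A.~B. Wagner, ``On distributed compression of linear functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, 2011.

\bibitem{BLR93}
M.~Blum, M.~Luby, and R.~Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. Syst. Sci.}, vol.~47, no.~3, 1993.

\bibitem{Tao10}
T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, 2010.

\bibitem{OD14}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

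\bibitem{Barthe98}
F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, 1998.

\bibitem{BCCT08}
J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, 2008.

\bibitem{CCE09}
E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009; arXiv:0710.0870.

\bibitem{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.

\bibitem{PZEK11}
T.~Philosof, R.~Zamir, U.~Erez, and A.~J. Khisti, ``Lattice strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

\bibitem{Floor11}
P.~A. Floor, A.~N. Kim, N.~Wernersson, T.~A. Ramstad, M.~Skoglund, and I.~Balasingham, ``Zero-delay joint source-channel coding for a bivariate Gaussian on a Gaussian MAC,'' arXiv:1101.5716, 2011.

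\bibitem{MAR15}
M.~S. Mehmetoglu, E.~Akyol, and K.~Rose, ``Deterministic annealing based optimization for zero-delay source-channel coding in networks,'' arXiv:1511.02259, 2015.

\end{thebibliography}
\end{document}
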